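\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\ls}{\lambda^{*}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sharp Limits on Machines, Rounds and Moments\\ for a Distributed Empirical Likelihood Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Du and Sheng (2024) approximate the empirical likelihood ratio for a mean by a $T$-round algorithm on $K$ machines, each holding $n$ of $N=nK$ observations. They obtain a chi-squared limit when the data have $\beta\ge4$ moments, $K=O(N^{1-2/\beta})$ and $K<n^T$. We determine how far these conditions can be relaxed for this algorithm, with i.i.d.\ data of fixed dimension $d$, $K\to\infty$, and no Byzantine failures. Suppose first that the iteration starts at zero, $n\to\infty$, and the covariance is finite and nonsingular. One round gives the chi-squared limit if $n\ge(1+\ve)m(K)$ and fails if $n\le(1-\ve)m(K)$, where $m$ is an explicit function of the small-ball probabilities of the data. Consequently $\log K=o(n)$ is necessary and sufficient for validity under all such laws, and $K$ is unrestricted under a bounded density. Finite variance cannot be dropped, even where the pooled statistic remains chi-squared. If instead the iteration starts at the multiplier of one machine and $K$ grows at most polynomially in $n$, the limit holds for all laws with $\beta\ge4$ moments exactly when $K=O(N^{1-2/\beta})$ and $K=o(n^{2T})$. Finally, $n$ may stay fixed. For Gaussian data and the zero start, the limit holds along every $T\to\infty$ if and only if $n\ge2d+3$.
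\end{abstract}

\section{Introduction}

Empirical likelihood (EL) gives confidence regions without a parametric model \citep{owen88,owen90}. Its central property is Wilks' theorem: the log-likelihood ratio for a mean is asymptotically chi-squared whenever the covariance is finite and nonsingular. See \citet{qin94} for estimating equations and \citet{owen01} for a general account.

Evaluating the ratio requires a Lagrange multiplier that depends on every observation, which is inconvenient when $N$ observations are spread over $K$ machines of size $n$. \citet{jaeger20} combine local likelihoods, and \citet{zhou23} use the alternating direction method of multipliers. \citet{wang24} let each machine minimize its own dual objective after a gradient correction, average the minimizers, and repeat for $T$ rounds. Their Wilks theorem assumes
\begin{equation}\label{eq:wds}
\E\|X\|^\beta<\infty\ \text{ for some }\beta\ge4,\qquad K=O(N^{1-2/\beta}),\qquad K<n^T .
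\end{equation}
The last condition is their requirement $T\ge\lfloor\log K/\log n\rfloor+1$. They suggest two initial values: zero, and the multiplier of the first machine, which we call the \emph{pilot}. A distributed Wilks theorem has since been obtained for rank regression \citep{rank26}.

The iteration is the DANE method of \citet{shamir14} without a proximal term. Its statistical theory was developed by \citet{jordan19} and \citet{fan23}. These analyses give sufficient conditions, and they rely on the local Hessians being close to the pooled one. They leave open whether the three restrictions in \eqref{eq:wds} are needed. To our knowledge no converse is available for the EL problem, where the objective is a logarithmic barrier and a local step may have no solution.

We answer this question for i.i.d.\ data of fixed dimension $d$, as $K\to\infty$. The two initial values turn out to have entirely different limits.

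From zero, the limit on $K$ is set by how tightly the law concentrates near hyperplanes through its mean, and the tails play no role once the variance is finite. For every law with finite nonsingular covariance, and $n\to\infty$, we find the local sample size needed for one round to succeed, up to a factor $1+o(1)$ (Theorem~\ref{thm:zero}). The admissible $K$ is always at least exponential in $n$, and it is unrestricted under a bounded density. By contrast, \eqref{eq:wds} with four moments allows $K=O(n)$. Under a $t_2$ law the pooled statistic is still chi-squared, but the algorithm loses stability at $K=N^{1/2}$ (Proposition~\ref{prop:t2}).

From the pilot, the limit on $K$ is set by the tails. Under four moments and at most polynomial growth of $K$ in $n$, we give a necessary and sufficient condition for each law other than a symmetric two-point law (Theorem~\ref{thm:pilot}). It shows that the bound on $K$ in \eqref{eq:wds} cannot be improved by any diverging factor, and that the exact condition on the rounds is $K=o(n^{2T})$.

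We also treat machines of fixed size, started at zero (Theorem~\ref{thm:fixed}). For Gaussian data, $2d+3$ observations per machine suffice as soon as $T\to\infty$. With $2d+1$ or fewer, the probability that any round produces a positive statistic tends to zero.

Several ingredients come from earlier work. For quadratic losses, the recursion driven by the average inverse Hessian appears in \citet{shamir14}, and the bias of that average is studied by \citet{derez19} and \citet{dobriban21}. The contraction bound of \citet{fan23}, as used by \citet{wang24}, has a factor of order $n^{-1}\log K$. Where it applies, it already indicates that fewer rounds than \eqref{eq:wds} requires will do. \citet{mourtada22} showed that a polynomial small-ball condition characterizes polynomial lower tails of the smallest sample eigenvalue, and he proved the trace inequality that we use in Corollary~\ref{cor:fixed}. Our bound on a local step is a form of the self-concordance estimate of \citet{nesterov94}. What we add is control of the nonlinear iteration without uniform closeness of the Hessians, together with the matching lower bounds. These lower bounds concern this algorithm, and not arbitrary protocols.

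Section~\ref{sec:zero} describes the algorithm and studies the zero start. Section~\ref{sec:pilot} studies the pilot, and Section~\ref{sec:fixed} studies machines of fixed size. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Distributed Empirical Likelihood Started at Zero}\label{sec:zero}

Machine $i\le K$ holds $X_{i1},\dots,X_{in}\in\mathbb R^d$. All observations are i.i.d.\ from a fixed law $P$ with mean $\mu_0$. Except in Proposition~\ref{prop:t2}, the covariance $\Sigma$ is finite and nonsingular. The statistics below are unchanged by invertible linear maps of the data, so we work with $Y_{ij}=\Sigma^{-1/2}(X_{ij}-\mu_0)$ and write $Y$ for a generic copy. Put
\[
g_i(\lambda)=-\frac1n\sum_{j=1}^n\log(1+\lambda^\top Y_{ij}),\qquad g=\frac1K\sum_{i=1}^Kg_i ,
\]
with the value $+\infty$ if the argument of a logarithm is not positive. Let $\mathcal D=\{\lambda: g(\lambda)<\infty\}$. The pooled multiplier is $\ls=\arg\min g$, and the pooled statistic at $\mu_0$ is $\ell=-2Ng(\ls)$.

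Given $\lambda_t\in\mathcal D$, one round of the algorithm of \citet{wang24} computes
\begin{equation}\label{eq:alg}
\lambda^{(i)}=\arg\min_\lambda\left\{g_i(\lambda)+[\nabla g(\lambda_t)-\nabla g_i(\lambda_t)]^\top\lambda\right\},\qquad
\lambda_{t+1}=\frac1K\sum_{i=1}^K\lambda^{(i)} .
\end{equation}
The statistic after $T$ rounds is $\ell_T=-2Ng(\lambda_T)$. The algorithm \emph{breaks down} if a local problem has no unique minimizer, or if an iterate (including $\lambda_0$) lies outside $\mathcal D$. From then on we set $\ell_T=-\infty$. We call the algorithm \emph{valid} if $\ell_T\dto\chi_d^2$.

Limits are taken along deterministic sequences $(n,K,T)$ with $K\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $Z\sim\mathcal N(0,I_d)$, and a superscript $T$ is always a power. Let $\bar Y$ be the pooled mean, and define
\[
S_i=\frac1n\sum_jY_{ij}Y_{ij}^\top,\qquad S=\frac1K\sum_iS_i,\qquad \rho=\max_{i,j}\|Y_{ij}\| .
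\]
Finite variance implies
\begin{equation}\label{eq:pooled}
\sqrt N\,\bar Y\dto Z,\qquad S\pto I,\qquad \rho=o_p(\sqrt N).
\end{equation}
The first lemma reduces the algorithm to a linear recursion. It allows individual $S_i$ to be very far from $S$.

\begin{lemma}\label{lem:linear}
Assume \eqref{eq:pooled} and $\lambda_0=0$. Suppose that all $S_i$ are invertible with probability tending to one, that $\max_i\|S_i^{-1}\|=o_p(K)$, and that $K^{-1}\sum_iS_i^{-1}\pto A$ for a constant matrix $A$.

(a) For fixed $T$, $(\ell,\ \ell-\ell_T)\dto(\|Z\|^2,\ \|(I-A)^TZ\|^2)$.

(b) If $\|I-A\|<1$, there is $\kappa\pto\|I-A\|$ such that, with probability tending to one, no breakdown occurs and $\|\lambda_T-\ls\|\le\kappa^T\|\ls\|$ for all $T$.

(c) The algorithm is valid along every sequence $T\to\infty$ if and only if $\|I-A\|<1$.
\end{lemma}

Whether the hypotheses hold depends on the chance that one machine draws all its observations from a thin slab. Define
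\[
h(t)=\sup_{\|\theta\|=1}\Pr(|\theta^\top Y|\le t),\qquad
m(K)=\sup_{K^{-1/2}\le t\le1/2}\ \frac{2\log t}{\log h(t)}\qquad(K\ge4),
\]
where the ratio is zero if $h(t)=0$. Equivalently, $m(K)$ is the least $m$ such that $h(t)^m\le t^2$ throughout this range of $t$. It is finite, because $h(1/2)<1$ by Lemma~\ref{lem:tail}.

\begin{theorem}\label{thm:zero}
Let $P$ have finite nonsingular covariance. Let $\lambda_0=0$ and $n,K\to\infty$, and fix $\ve\in(0,1)$.

(a) If $n\ge(1+\ve)m(K)$, then with probability tending to one no breakdown occurs, and
\[
\sup_{T\ge1}\sqrt N\|\lambda_T-\ls\|\pto0,\qquad \sup_{T\ge1}|\ell_T-\ell|\pto0 .
\]
In particular, one round is valid.

(b) If $n\le(1-\ve)m(K)$, then $\ell_1\pto-\infty$. Moreover, there is a sequence $K'\le K$, $K'\to\infty$, such that with $K'$ machines of size $n$ a local problem in the first round is unbounded below with probability at least $1/2-o(1)$.
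\end{theorem}

The second statement in (b) shows that extra rounds cannot extend the range of validity. No theorem of the form ``the algorithm is valid whenever there are at most $K$ machines'' can pass the threshold, whatever $T$ it prescribes.

Let $p=h(0)$, the largest mass of a hyperplane through $\mu_0$. If $d\ge2$, then $p>0$ for every law with an atom.

\begin{corollary}\label{cor:zero}
Let $\lambda_0=0$ and $n,K\to\infty$, and let $T\ge1$ be any sequence.

(a) The algorithm is valid for every $P$ with finite nonsingular covariance if and only if $\log K=o(n)$.

(b) If $p>0$, the algorithm is valid when $K\le p^{-(1-\ve)n}$. When $Kp^n\to\infty$, it breaks down in the first round with probability tending to one.

(c) For a given $P$, the algorithm is valid along all such sequences $(n,K,T)$ if and only if $h(t)\le Ct^a$ for some $C,a>0$ and all $t>0$. This holds whenever $P$ has a bounded density.
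\end{corollary}

Intermediate thresholds also occur. If $\log h(t)\sim-\{\log(1/t)\}^a$ as $t\to0$, with $0<a<1$, the threshold is $\log K\sim2(n/2)^{1/(1-a)}$.

Theorem~\ref{thm:zero} lowers the moment requirement from four to two. The next example has a bounded density and all moments of order below two, and it shows that one cannot go further.

\begin{proposition}\label{prop:t2}
Let $d=1$, let $P$ be Student's $t_2$ law, and let $\lambda_0=0$. Suppose that $n\to\infty$ and $\log K/\log n\to\gamma\in(0,\infty)$. Then $\ell\dto\chi^2_1$, whereas $\ell_T\dto(1-\gamma^{2T})\chi_1^2$ for every fixed $T$. The algorithm is valid along every sequence $T\to\infty$ if and only if $\gamma<1$.
\end{proposition}

\section{Distributed Empirical Likelihood Started at a Local Multiplier}\label{sec:pilot}

The pilot is $\lambda_0=\arg\min g_1$. It has size $n^{-1/2}$, while the target $\ls$ has size $N^{-1/2}$. It must therefore be contracted by a factor much smaller than $K^{-1/2}$, and it must first be feasible for the observations on all other machines. Define
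\[
\Gamma=\E(YY^\top-I)^2 .
\]
This matrix vanishes only when $d=1$ and $Y=\pm1$. The relevant tail condition is
\begin{equation}\label{eq:tail}
N\Pr(\|Y\|>\ve\sqrt n)\to0\quad\text{for every }\ve>0 .
\end{equation}

\begin{theorem}\label{thm:pilot}
Assume $\E\|Y\|^4<\infty$, $n,K\to\infty$ and $\log K=O(\log n)$. Let $T\ge1$ be any sequence.

(a) If \eqref{eq:tail} holds and $K=o(n^{2T})$, the algorithm is valid for every initial value with $\|\lambda_0\|=O_p(n^{-1/2})$.

(b) If $\Gamma\ne0$ and $\lambda_0$ is the pilot, both conditions in (a) are necessary for validity.

(c) If \eqref{eq:tail} holds and $T$ is fixed, then
\[
\frac{n^{2T}}{K}(\ell-\ell_T)\dto\|\Gamma^TZ\|^2\ \text{ from the pilot},\qquad
n^{2T}(\ell-\ell_T)\dto\|\Gamma^TZ\|^2\ \text{ from zero}.
\]
\end{theorem}

Thus, under \eqref{eq:tail} and for the same fixed number of rounds, the pilot makes the error in the statistic larger by a factor of order $K$. Passing from one law to a moment class gives the exact form of \eqref{eq:wds}.

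\begin{corollary}\label{cor:pilot}
Let $\beta\ge4$, $n,K\to\infty$ and $\log K=O(\log n)$. Started at the pilot, the algorithm is valid for every $P$ with nonsingular covariance and finite $\beta$-th moment if and only if
\[
K=O(N^{1-2/\beta})\qquad\text{and}\qquad K=o(n^{2T}).
\]
\end{corollary}

For $4\le\beta<6$, a single round therefore covers the whole range of $K$ allowed by \eqref{eq:wds}.

\section{Distributed Empirical Likelihood With Machines of Fixed Size}\label{sec:fixed}

Now let $n$ be fixed, so that $K$ is proportional to $N$. If $S_1$ is singular with positive probability, the first round breaks down with probability tending to one. Indeed, a local objective is affine along any null vector of $S_i$. We therefore assume invertibility.

\begin{theorem}\label{thm:fixed}
Let $P$ have finite nonsingular covariance. Let $n$ be fixed, $K\to\infty$ and $\lambda_0=0$, and suppose that $S_1$ is almost surely invertible.

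(a) Suppose that $A=\E S_1^{-1}$ is finite. For fixed $T$,
\[
\ell_T\dto Z^\top\{I-(I-A)^{2T}\}Z .
\]
The algorithm is valid along every sequence $T\to\infty$ if and only if $A\prec2I$.

(b) Suppose that, for every unit vector $\theta$, $\E(\theta^\top S_1^{-1}\theta)\in(2,\infty]$ and $\theta^\top Y$ is unbounded above. Then, with probability tending to one,
\[
0=\ell_0\ge\ell_1\ge\ell_2\ge\cdots .
\]
\end{theorem}

Part (b) holds for all rounds at once, including those after the iterates have left the region where the linear approximation is accurate.

\begin{corollary}\label{cor:fixed}
Let $n$ be fixed, $K\to\infty$ and $\lambda_0=0$.

(a) If $h(t)\le Ct^a$ for some $C,a>0$, there is $n_0(P)$ such that for $n\ge n_0(P)$ the algorithm is valid along every $T\to\infty$.

(b) If $\E S_1^{-1}$ is finite, validity along every $T\to\infty$ requires $n\ge2d-1$.

(c) For Gaussian data, validity along every $T\to\infty$ holds if and only if $n\ge2d+3$. If $n=2d+2$, then $\ell_T\pto0$ for each fixed $T$. If $n\le2d+1$, then $\Pr(\sup_T\ell_T\le0)\to1$.
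\end{corollary}

The Gaussian simulations of \citet{wang24} have $d=15$ and $n\ge500$. In that dimension the asymptotic threshold is $n=33$.

\section{Discussions}\label{sec:disc}

The results favor the zero start. The moment-dependent bound on $K$ and the need for several rounds in \eqref{eq:wds} both come from allowing an initial error of order $n^{-1/2}$. The proofs use only that the $Y_{ij}$ are i.i.d.\ and centered, so they also apply to an estimating function evaluated at the true parameter.

The lower bounds describe iteration \eqref{eq:alg} as it stands. A proximal term, damping, or a modified logarithm would change them. For fixed $d$, one can also pool local means and second moments and obtain a chi-squared quadratic statistic for any split. We have not studied Byzantine failures.

Three cases are left open. The first is the window $n\sim m(K)$. The second is the behavior of later rounds in Theorem~\ref{thm:zero}(b) at $K$ itself when $p=0$. The third is the behavior for rapidly growing $T$ and fixed $n$ when $A\not\prec2I$ but Theorem~\ref{thm:fixed}(b) does not apply.

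\appendix
\section{Proof of the Main Results}

We abbreviate ``with probability tending to one'' by w.h.p. Averages over machines are written $\av{a_i}=K^{-1}\sum_ia_i$. We write $\Phi(\lambda)$ for the result of one round started at $\lambda$.

\subsection{Preliminary Results}

For $\lambda,\lambda'$ in the domain of $g_i$, direct subtraction gives
\begin{equation}\label{eq:secant}
\nabla g_i(\lambda')-\nabla g_i(\lambda)=H_i(\lambda,\lambda')(\lambda'-\lambda),\qquad
H_i(\lambda,\lambda')=\frac1n\sum_j\frac{Y_{ij}Y_{ij}^\top}{(1+\lambda^\top Y_{ij})(1+\lambda'^\top Y_{ij})}.
\end{equation}
For given $\lambda$ and $w$, let $s_i(w)$ denote the minimizer of
\[
s\mapsto g_i(\lambda+s)+[w-\nabla g_i(\lambda)]^\top s
\]
when it exists. A round started at $\lambda$ has $\lambda^{(i)}=\lambda+s_i(\nabla g(\lambda))$. For invertible $S_i$, put $L_i=\max_jY_{ij}^\top S_i^{-1}Y_{ij}$. Since $Y_{ij}Y_{ij}^\top\preceq nS_i$, we have $L_i\le\min\{n,\rho^2\|S_i^{-1}\|\}$.

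\begin{lemma}\label{lem:step}
Let $S_i$ be invertible and $0<\eta\le1/10$. Suppose that $\max_j|\lambda^\top Y_{ij}|\le\eta$ and $L_i\,w^\top S_i^{-1}w\le\eta^2$. Then $s_i(w)$ exists, is unique, and satisfies $\max_j|s_i(w)^\top Y_{ij}|\le2\eta$. Moreover, $s_i(w)=-B_iw$ for a symmetric $B_i$ with
\[
(1-5\eta)S_i^{-1}\preceq B_i\preceq(1+5\eta)S_i^{-1}.
\]
\end{lemma}

\begin{proof}
On the ellipsoid $L_i\,s^\top S_is\le4\eta^2$, the Cauchy--Schwarz inequality gives $|s^\top Y_{ij}|\le2\eta$. The denominators in $H=H_i(\lambda,\lambda+s)$ then lie in $[1-5\eta,1+5\eta]$. The objective is strictly convex, with gradient $Hs+w$ by \eqref{eq:secant}. On the boundary of the ellipsoid, $|s^\top w|\le s^\top S_is/2$ and $s^\top Hs\ge2s^\top S_is/3$, so the outward derivative is positive. The minimizer is therefore interior and solves $Hs=-w$. Take $B_i=H^{-1}$.
\end{proof}

\begin{lemma}\label{lem:pooled}
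Assume \eqref{eq:pooled}.

(a) W.h.p.\ $\ls$ exists, and $\sqrt N\ls\dto Z$.

(b) Let $r\ge\|\ls\|$ be random with $r\rho=o_p(1)$. W.h.p.\ the ball $\|\lambda\|\le r$ lies in $\mathcal D$, and uniformly on it,
\[
\nabla g(\lambda)=\{I+o_p(1)\}(\lambda-\ls),\qquad \ell+2Ng(\lambda)=\{1+o_p(1)\}N\|\lambda-\ls\|^2 .
\]

(c) We have $\ell\dto\chi_d^2$. The algorithm is valid if and only if $\ell-\ell_T\pto0$.

(d) If, for every $C$, w.h.p.\ either breakdown has occurred or $\sqrt N\|\lambda_T\|>C$, then $\ell_T\pto-\infty$.
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:step} to the pooled sample with $\lambda=0$ and $w=-\bar Y$. The objective is then $g$, and $\rho^2\|S^{-1}\|^2\|\bar Y\|^2=o_p(1)$. Part (b) follows from \eqref{eq:secant} and Taylor's formula, because all denominators are $1+o_p(1)$.

Taking $\lambda=0$ in (b) gives $\ell\dto\chi_d^2$. We always have $\ell_T\le\ell$. If both statistics have the same limit law, the nonnegative variable $\arctan\ell-\arctan\ell_T$ has mean tending to zero. Since $\ell$ is tight, $\ell-\ell_T\pto0$. The converse is immediate.

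Finally, (b) and convexity give $\ell+2Ng(\lambda)\ge\{1+o_p(1)\}C^2$ uniformly on $\sqrt N\|\lambda-\ls\|\ge C$. This proves (d).
\end{proof}

\begin{lemma}\label{lem:tail}
Let $W=\|S_1^{-1}\|$, with $W=\infty$ if $S_1$ is singular.

(a) The supremum defining $h(t)$ is attained for each $t\ge0$, $h(1/2)<1$, and $h(t)\to h(0)$ as $t\downarrow0$.

(b) There is $c>0$ such that $\Pr(W>4)\le e^{-cn}$ for all large $n$.

(c) For $\ve\in(0,1)$ there is $n_1=n_1(P,\ve)$ such that, whenever $n\ge n_1$ and $n\ge(1+\ve)m(K)$,
\[
\Pr(W>x)\le x^{-1-\ve/4}\qquad\text{for }4\le x\le K .
\]
\end{lemma}

\begin{proof}
(a) By Fatou's lemma, $(\theta,t)\mapsto\Pr(|\theta^\top Y|\le t)$ is upper semicontinuous. Compactness of the sphere gives the first and last claims. If $h(1/2)=1$, some $\theta^\top Y$ would have variance at most $1/4$, which is impossible.

(b) Choose $R$ with $\E[YY^\top1\{\|Y\|\le R\}]\succeq I/2$. Apply Hoeffding's inequality to the $d^2$ entries of the truncated version of $S_1$, which is a lower bound for $S_1$.

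(c) For $x\le e^{cn/2}$, part (b) gives the bound $x^{-2}$. Let $e^{cn/2}<x\le K$, and put $u=\sqrt{n/x}$ and $t=du$. For large $n$ we have $t\in[K^{-1/2},1/2]$. If $W>x$, there is a unit $\theta$ with $|\theta^\top Y_{1j}|\le u$ for all $j$.

We claim that all $Y_{1j}$ then lie within distance $t$ of the linear span of some $d-1$ of them. This is clear if they do not span $\mathbb R^d$. Otherwise let $M$ have as columns $d$ of the points, chosen to maximize $|\det M|$. Since $\|M^\top\theta\|\le\sqrt d\,u$, we have $\|M^{-1}\|\ge1/(\sqrt d\,u)$. Hence some row $\nu^\top$ of $M^{-1}$ has norm at least $1/t$. This row is orthogonal to $d-1$ of the columns. Cramer's rule and maximality give $|\nu^\top Y_{1j}|\le1$ for all $j$, which proves the claim.

Condition on the $d-1$ points and take a union bound over their indices. For large $n$ we have $n-d+1\ge(1+\ve/2)m(K)$, so
\[
\Pr(W>x)\le n^{d-1}h(t)^{n-d+1}\le n^{d-1}t^{2(1+\ve/2)}=n^{d-1}(d^2n/x)^{1+\ve/2}.
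\]
As $x>e^{cn/2}$, this is at most $x^{-1-\ve/4}$ for large $n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}

Let $r=O_p(N^{-1/2})$ with $r\ge\|\ls\|$. For $\|\lambda\|\le r$, Lemma~\ref{lem:pooled}(b) gives $w=\nabla g(\lambda)=O_p(N^{-1/2})$. Hence, uniformly in $\lambda$ and $i$,
\[
\max_j|\lambda^\top Y_{ij}|\le r\rho=o_p(1),\qquad
L_i\,w^\top S_i^{-1}w\le n\cdot o_p(K)\cdot O_p(N^{-1})=o_p(1).
\]
Lemma~\ref{lem:step} thus applies to all machines with a common $\eta=o_p(1)$. Averaging its matrix inequalities gives $\av{B_i}=A+o_p(1)$. Therefore, uniformly on $\|\lambda\|\le r$,
\begin{equation}\label{eq:lin}
\Phi(\lambda)-\ls=\{I-A+o_p(1)\}(\lambda-\ls).
\end{equation}

For fixed $T$, induction gives $\sqrt N(\lambda_T-\ls)=-(I-A)^T\sqrt N\ls+o_p(1)$. Part (a) now follows from Lemma~\ref{lem:pooled}. For (b), take $r=2\|\ls\|$. By \eqref{eq:lin}, w.h.p.\ $\Phi$ maps the ball of radius $\|\ls\|$ about $\ls$ into itself and reduces the distance to $\ls$ by a factor at most $\kappa=\|I-A\|+o_p(1)$.

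The ``if'' part of (c) follows from (b) and Lemma~\ref{lem:pooled}(b). If $\|I-A\|\ge1$, the symmetric matrix $I-A$ has a unit eigenvector $\theta$ whose eigenvalue has modulus at least one. Then $\|(I-A)^TZ\|^2\ge(\theta^\top Z)^2$. By (a), $\liminf\Pr(\ell-\ell_T>1)>0.3$ for every fixed $T$. A diagonal argument gives a sequence $T\to\infty$ along which this probability is eventually at least $0.3$. By Lemma~\ref{lem:pooled}(c), the algorithm is not valid along it.

\subsection{Proof of Theorem \ref{thm:zero} and Corollary \ref{cor:zero}}

(i) Proof of Theorem \ref{thm:zero}(a). For each $\delta\in(0,1)$, Lemma~\ref{lem:tail}(c) gives
\[
\Pr\Big(\max_i\|S_i^{-1}\|>\delta K\Big)\le K(\delta K)^{-1-\ve/4}\to0 .
\]
It also shows that $W1\{W\le K\}$ is uniformly integrable. Since $S_1\pto I$, we obtain $\E[\|S_1^{-1}-I\|1\{W\le K\}]\to0$, and hence $\av{S_i^{-1}}\pto I$. Apply Lemma~\ref{lem:linear}(b) with $A=I$, followed by Lemma~\ref{lem:pooled}(b).

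\medskip
(ii) Proof of Theorem \ref{thm:zero}(b). By the definition of $m(K)$, there is $t\in[K^{-1/2},1/2]$ with
\begin{equation}\label{eq:scale}
h(t)^n\ge t^{2-\ve}.
\end{equation}
Since $h(t)\le h(1/2)<1$, this forces $t\le e^{-c'n}$ for some $c'>0$. Let $\theta$ attain $h(t)$. Call machine $i$ \emph{thin} if $\max_j|\theta^\top Y_{ij}|\le t$. The number of thin machines is binomial with mean at least $Kt^{2-\ve}\ge t^{-\ve}\to\infty$. So w.h.p.\ their fraction is at least $t^{2-\ve}/2$.

The objective of machine $i$ in the first round is
\[
\psi_i(\lambda)=\frac1n\sum_j\{\lambda^\top Y_{ij}-\log(1+\lambda^\top Y_{ij})\}-\lambda^\top\bar Y .
\]
Suppose that no breakdown occurs. Every summand is nonnegative and $\psi_i(0)=0$, so each machine satisfies
\[
\bar Y^\top\lambda^{(i)}\ge-\psi_i(\lambda^{(i)})\ge0 .
\]
Put $z=\theta^\top\bar Y$. Then $\sqrt Nz\dto\mathcal N(0,1)$, and w.h.p.\ $|z|\le t$ because $t\sqrt N\ge\sqrt n$. For a thin machine, evaluate $\psi_i$ at $z\theta/(2t^2)$ and use $x-\log(1+x)\le x^2$ for $|x|\le1/2$. This gives $-\psi_i(\lambda^{(i)})\ge z^2/(4t^2)$. Averaging over machines yields $\bar Y^\top\lambda_1\ge t^{-\ve}z^2/8$, so
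\[
\sqrt N\|\lambda_1\|\ge\frac{t^{-\ve}Nz^2}{8\sqrt N\|\bar Y\|}\pto\infty .
\]
Lemma~\ref{lem:pooled}(d) gives $\ell_1\pto-\infty$.

For the second claim, we first find a unit $\theta'$ with $\Pr(0\le\theta'^\top Y\le t)\ge h(t)^{1+o(1)}$. If $p>0$, take a direction attaining $h(0)$ and use $h(t)\to p<1$. If $p=0$, then $h(t)\to0$, and one of $\pm\theta$ gives probability at least $h(t)/2$. By \eqref{eq:scale}, for large $n$, a given machine has all its observations in this one-sided slab with probability at least $t^{2-\ve/2}$.

Use $K'=\lfloor(nt)^{-2}\rfloor\le K$ machines, and let $\bar Y$ now denote the mean of their $nK'$ observations. Since $K't^{2-\ve/2}\to\infty$, w.h.p.\ some machine $i$ lies in the slab. Since $t\sqrt{nK'}\le n^{-1/2}$, we also have $\Pr(\theta'^\top\bar Y>t)\to1/2$. When both events occur,
\[
\psi_i(\tau\theta')\le\tau(t-\theta'^\top\bar Y)\to-\infty\qquad\text{as }\tau\to+\infty .
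\]

\medskip
(iii) Proof of Corollary \ref{cor:zero}. If $p>0$, then $h(t)\to p$ gives $m(K)\sim\log K/\log(1/p)$, so the first claim of (b) follows from the theorem. If $Kp^n\to\infty$, w.h.p.\ some machine lies in a hyperplane through the origin. Its $S_i$ is singular, and its local problem has no unique minimizer.

For (a), sufficiency follows from $m(K)\le\log K/\log\{1/h(1/2)\}$. If $\log K\ge cn$ along a subsequence, apply (b) to a law with an atom of mass greater than $e^{-c}$ at its mean.

For (c), since $h(1/2)<1$, the bound $h(t)\le Ct^a$ is equivalent to boundedness of $m$. If $m$ is bounded, Theorem~\ref{thm:zero}(a) always applies. Otherwise, choose $K$ for each $n$ with $m(K)\ge2n$, and use the sequence $K'$ of Theorem~\ref{thm:zero}(b). Finally, a bounded density gives $h(t)\le d/R^2+CtR^{d-1}$ for every $R>0$, by Chebyshev's inequality and a volume bound. Take $R=t^{-1/(d+1)}$.

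\subsection{Proof of Proposition \ref{prop:t2}}

The density of $X$ is $(2+x^2)^{-3/2}$. Thus, as $x\to\infty$,
\[
\Pr(|X|>x)\sim x^{-2},\qquad \E[X^21\{|X|\le x\}]\sim2\log x,\qquad \E[X^41\{|X|\le x\}]\sim x^2 .
\]
For a sample of size $k$, truncation at $\sqrt k(\log k)^{1/4}$ w.h.p.\ changes nothing. Chebyshev's inequality and Lyapunov's theorem then give
\[
\frac{\sum X^2}{k\log k}\pto1,\qquad \frac{\sum X}{\sqrt{k\log k}}\dto\mathcal N(0,1).
\]
Set $Y_{ij}=X_{ij}/\sqrt{\log N}$, which leaves the statistics unchanged. Then \eqref{eq:pooled} holds, and $S_1^{-1}\pto\lim\log N/\log n=1+\gamma$.

The variable $X^21\{|X|\le n^{1/4}\}$ lies in $[0,\sqrt n]$ and has mean asymptotic to $\frac12\log n$. The multiplicative Chernoff bound gives $\Pr(n^{-1}\sum_jX_{1j}^2<\frac15\log n)\le e^{-\sqrt n}$ for large $n$. As $K$ is at most polynomial in $n$, w.h.p.\ all $S_i^{-1}$ are bounded by a constant. Hence $\av{S_i^{-1}}\pto1+\gamma$, and Lemma~\ref{lem:linear} applies with $A=1+\gamma$.

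\subsection{Proof of Theorem \ref{thm:pilot} and Corollary \ref{cor:pilot}}

(i) Expansion of one round. Assume \eqref{eq:tail}. Let $r=O_p(n^{-1/2})$ with $r\ge\|\ls\|$. We show that, uniformly on $\|\lambda\|\le r$,
\begin{equation}\label{eq:second}
\Phi(\lambda)-\ls=-n^{-1}\{\Gamma+o_p(1)\}(\lambda-\ls).
\end{equation}
All remainders below are uniform in $\lambda$.

By \eqref{eq:tail}, there is a deterministic $\delta_n\to0$ such that w.h.p.\ $\rho\le\delta_n\sqrt n$. By Lemma~\ref{lem:tail}(b), w.h.p.\ $\max_i\|S_i^{-1}\|\le4$. Put $e=\lambda-\ls$ and $w=\nabla g(\lambda)$. Lemma~\ref{lem:pooled}(b) gives $\|w\|\le2\|e\|$ w.h.p., so
\[
L_i\,w^\top S_i^{-1}w\le16\rho^2\|w\|^2=o_p(1).
\]
Thus Lemma~\ref{lem:step} applies to all machines with $\eta=o_p(1)$. In particular, $e_i=\lambda^{(i)}-\ls$ satisfies $\|e_i\|\le13\|e\|$.

Define $G_i=H_i(\ls,\lambda)$, $G=\av{G_i}$ and $M_i=H_i(\ls,\lambda^{(i)})$. Then $\|M_i^{-1}\|\le6$. Subtract $\nabla g_i(\ls)$ from the equation $\nabla g_i(\lambda^{(i)})=\nabla g_i(\lambda)-\nabla g(\lambda)$, and use $\nabla g(\ls)=0$ and \eqref{eq:secant}. This gives $M_ie_i=(G_i-G)e$. Since $\av{G_i-G}=0$, we obtain the exact identity
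\begin{equation}\label{eq:exact}
\Phi(\lambda)-\ls=-\av{M_i^{-1}(M_i-I)(G_i-G)}e .
\end{equation}

Let $D_i=\sqrt n(S_i-I)$. These matrices are i.i.d.\ with $\E D_i=0$ and $\E D_i^2=\Gamma$. The variables $\|D_1\|^2$ are uniformly integrable in $n$, because $D_1$ has a Gaussian limit with the same second moments. We claim that
\begin{equation}\label{eq:claims}
\av{\|\sqrt n(G_i-G)-D_i\|^2}=o_p(1),\qquad \av{\|\sqrt n(M_i-I)-D_i\|^2}=o_p(1).
\end{equation}

Let $\mathcal T_i=n^{-1}\sum_jY_{ij}^{\otimes3}$ and $U_i=n^{-1}\sum_j\|Y_{ij}\|^3$, with averages $\mathcal T$ and $U=O_p(1)$. After truncation of the observations at $\delta_n\sqrt n$, the variance of $U_i$ and of each entry of $\mathcal T_i$ is at most
\[
n^{-1}\E[\|Y\|^61\{\|Y\|\le\delta_n\sqrt n\}]\le\delta_n^2\E\|Y\|^4\to0 .
\]
Hence $\av{\|\mathcal T_i-\mathcal T\|_F^2}$ and $\av{(U_i-U)^2}$ are $o_p(1)$, and $\av{U_i^2}=O_p(1)$.

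Expanding the denominators in $G_i$ to first order gives
\[
\sqrt n(G_i-S_i)=-\mathcal T_i[\sqrt n(\lambda+\ls)]+R_i,\qquad \|R_i\|\le C\sqrt n\,r^2\rho\,U_i=o_p(1)U_i,
\]
where the brackets denote contraction of the tensor with a vector. Subtract the average over $i$ and use $\av{D_i}=O_p(K^{-1/2})$. This proves the first part of \eqref{eq:claims}.

For the second part, put $y_i=\sqrt n\|e_i\|$. We have
\[
\sqrt n\|M_i-S_i\|\le C(\sqrt n\|\ls\|+y_i)U_i,\qquad \sqrt n\|\ls\|=O_p(K^{-1/2}),\qquad \max_iy_i=O_p(1).
\]
Also $y_i\le6\sqrt n\|e\|\,\|G_i-G\|$, so the first part gives $\av{y_i^2}=O_p(1/n)$. Therefore
\[
\av{y_i^2U_i^2}\le2U^2\av{y_i^2}+2\max_iy_i^2\av{(U_i-U)^2}=o_p(1),
\]
and \eqref{eq:claims} follows.

By \eqref{eq:claims} and the Cauchy--Schwarz inequality, $n$ times the average in \eqref{eq:exact} equals $\av{M_i^{-1}D_i^2}+o_p(1)$. For each fixed $R$,
\[
\av{\|M_i^{-1}-I\|\,\|D_i\|^2}\le R^2\av{\|M_i^{-1}-I\|}+7\av{\|D_i\|^21\{\|D_i\|>R\}} .
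\]
The first term is $o_p(1)$ by \eqref{eq:claims}. The mean of the second tends to zero as $R\to\infty$, uniformly in $n$. Finally, $\av{D_i^2}\pto\Gamma$ by the law of large numbers for uniformly integrable arrays. This proves \eqref{eq:second}.

\medskip
(ii) Proof of Theorem \ref{thm:pilot}(a) and (c). Take $r=\|\ls\|+\|\lambda_0-\ls\|$. By \eqref{eq:second}, w.h.p.\ all iterates stay in the ball of radius $r$, and each round multiplies the distance to $\ls$ by at most $(\|\Gamma\|+1)/n$. Choose a fixed $T_0$ with $K=o(n^{2T_0})$, and let $T'=\min(T,T_0)$. Lemma~\ref{lem:pooled}(b) gives $\ell-\ell_T=O_p(Kn^{-2T'})$, which proves (a).

For fixed $T$, \eqref{eq:second} gives $n^T(\lambda_T-\ls)=\{(-\Gamma)^T+o_p(1)\}(\lambda_0-\ls)$. For the pilot, Lemma~\ref{lem:pooled}(a) applied to the first machine yields $\sqrt n(\lambda_0-\ls)\dto Z$. For the zero start, $\sqrt N(\lambda_0-\ls)\dto-Z$. Part (c) follows from Lemma~\ref{lem:pooled}(b).

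\medskip
(iii) Proof of Theorem \ref{thm:pilot}(b). Suppose that \eqref{eq:tail} fails for some $\ve$. Along a subsequence, with probability bounded away from zero, some observation outside the first machine has norm greater than $\ve\sqrt n$. Let $y$ be the first such observation. It is independent of the pilot. Since $\sqrt n\lambda_0\dto Z$, on the event that $y$ exists we have
\[
\Pr(\lambda_0^\top y\le-1\mid y)\ge\inf_{\|\theta\|=1}\Pr(\sqrt n\,\theta^\top\lambda_0\le-1/\ve)\to\Pr\{\mathcal N(0,1)\le-1/\ve\}>0 .
\]
Thus $\lambda_0\notin\mathcal D$ with probability bounded away from zero, and the algorithm is not valid.

Now suppose that \eqref{eq:tail} holds, but $K\ge cn^{2T}$ along a subsequence. There $T$ is bounded, so we may take it to be constant. Since $\Gamma\neq0$ is symmetric, $\|\Gamma^TZ\|>0$ almost surely. By part (c), $\ell-\ell_T$ does not tend to zero in probability. Lemma~\ref{lem:pooled}(c) completes the proof.

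\medskip
(iv) Proof of Corollary \ref{cor:pilot}. The condition $K=O(N^{1-2/\beta})$ is equivalent to $N=O(n^{\beta/2})$. Under it,
\[
N\Pr(\|Y\|>\ve\sqrt n)\le\ve^{-\beta}Nn^{-\beta/2}\,\E[\|Y\|^\beta1\{\|Y\|>\ve\sqrt n\}]\to0,
\]
so sufficiency follows from Theorem~\ref{thm:pilot}(a). Gaussian data and Theorem~\ref{thm:pilot}(b) show that $K=o(n^{2T})$ is necessary.

If $N/n^{\beta/2}$ is unbounded, choose a subsequence with $n_k$ strictly increasing and $n_k^{\beta/2}/N_k\le2^{-k}$ for $k\ge1$. Let the first coordinate of $X$ equal each of $\pm\sqrt{n_k}$ with probability $1/(2N_k)$, and zero otherwise. Let the other coordinates be independent standard normals. This law has nonsingular covariance, a finite $\beta$-th moment and $\Gamma\ne0$. It violates \eqref{eq:tail}, so Theorem~\ref{thm:pilot}(b) applies.

\subsection{Proof of Theorem \ref{thm:fixed} and Corollary \ref{cor:fixed}}

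(i) Proof of Theorem \ref{thm:fixed}(a). The matrices $S_i^{-1}$ are i.i.d.\ and integrable, with a law that does not depend on $K$. Hence $\av{S_i^{-1}}\pto A$ and $\max_i\|S_i^{-1}\|=o_p(K)$. Apply Lemma~\ref{lem:linear}. Since $A\succ0$, the condition $\|I-A\|<1$ is equivalent to $A\prec2I$.

\medskip
(ii) Proof of Theorem \ref{thm:fixed}(b). Call machine $i$ \emph{regular} if $\|S_i^{-1}\|\le R$ and $\max_j\|Y_{ij}\|\le R$. By monotone convergence and compactness of the sphere, there is $a_0>2$ such that $\E[S_1^{-1}1\{\text{regular}\}]\succ a_0I$ for all large $R$. Choose $\eta\in(0,1/10]$ so small that
\[
a=a_0(1-5\eta)\qquad\text{and}\qquad b=(1-\eta)/(1+\eta)^2
\]
satisfy $ab\ge2$. In particular $a>2$. Fix $R$ large enough that also $\E[YY^\top1\{\|Y\|\le R\}]\succ(1-\eta)I$. Put $r=\eta/\sqrt{nR}$ and $\delta=\min(r,\eta/R)$.

For every unit $\theta$, the support of $Y$ contains a point $y$ with $\theta^\top y<-2/\delta$. By compactness, finitely many such points serve all $\theta$. W.h.p.\ the sample meets a small neighborhood of each of them, and then $\mathcal D\subset\{\|\lambda\|\le\delta\}$. By the law of large numbers, w.h.p.\ we also have
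\[
\av{S_i^{-1}1\{i\text{ regular}\}}\succeq a_0I,\qquad \nabla^2g\succeq bI\ \text{ on }\mathcal D .
\]
The second bound uses only the observations of norm at most $R$. The rest of the argument is deterministic on this event.

Consider a round from $\lambda\in\mathcal D$ to $\lambda+s\in\mathcal D$ without breakdown. Let $w=\nabla g(\lambda)$. If $w=0$, then $s=0$. Otherwise put $u=w/\|w\|$ and $w'=\min(\|w\|,r)\,u$. Stationarity and monotonicity of $\nabla g_i$ give
\[
-(w_1-w_2)^\top\{s_i(w_1)-s_i(w_2)\}\ge0
\]
whenever both minimizers exist. Comparing $w$ with $0$ shows that $-u^\top s_i(w)\ge0$ for every machine. For a regular machine, Lemma~\ref{lem:step} applies to $w'$. Comparing $w$ with $w'$ then gives
\[
-u^\top s_i(w)\ge-u^\top s_i(w')\ge(1-5\eta)\min(\|w\|,r)\,u^\top S_i^{-1}u .
\]
Averaging, we find that $x=-u^\top s$ satisfies $x\ge a\min(\|w\|,r)$.

Both endpoints of the round lie in $\mathcal D$, so $x\le2\delta<ar$. It follows that $\|w\|<r$ and $x\ge a\|w\|$. Strong convexity now gives
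\[
g(\lambda+s)-g(\lambda)\ge w^\top s+\frac b2\|s\|^2\ge x\Big(\frac b2x-\|w\|\Big)\ge0 .
\]
Thus no round increases the statistic. A breakdown sets it to $-\infty$, and $\ell_0=0$.

\medskip
(iii) Proof of Corollary \ref{cor:fixed}. In (a), $m$ is bounded. For all large $n$, Lemma~\ref{lem:tail}(c) therefore holds for all $x\ge4$. So $S_1^{-1}$ is uniformly integrable in $n$, and $\E S_1^{-1}\to I$ as $n\to\infty$. Apply Theorem~\ref{thm:fixed}(a).

For (b) we repeat the leverage argument of \citet{mourtada22}. Let $Y$ be independent of $S_1$, and put $q=Y^\top(nS_1)^{-1}Y$, so that $\E q=\operatorname{tr}(A)/n$. The leverage of $Y$ among the $n+1$ points is $q/(1+q)$. By exchangeability its mean is $d/(n+1)$. Jensen's inequality gives $\operatorname{tr}(A)\ge nd/(n-d+1)$. Hence $A\prec2I$ implies $n>2d-2$.

For (c), if $n<d$, every $S_i$ is singular and the first round breaks down. If $n\ge d$, then $\theta^\top S_1^{-1}\theta$ is distributed as $n/\chi^2_{n-d+1}$ for each unit $\theta$. Its mean is infinite for $n\le d+1$ and equals $n/(n-d-1)$ otherwise. This mean is below $2$ for $n\ge2d+3$, equal to $2$ for $n=2d+2$, and above $2$ for $n\le2d+1$. The first two cases follow from Theorem~\ref{thm:fixed}(a), and the third from Theorem~\ref{thm:fixed}(b).

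\end{document}
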